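# Nonparametric forecasting of partially observed Markov chains: a ceiling on the curse of dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_t$ be a $[0,1]^D$-valued function of a stationary Markov chain with unknown state space and dynamics. Let $\theta$ be the conditional mean forecast $m$ steps ahead from $d$ lags, and suppose that $\theta$ has Hölder smoothness $s$. Suppose also that the density of $X_0$, and the transition density of the chain relative to its stationary law, are bounded above and away from zero. No smoothness is asked of the hidden dynamics. Up to logarithmic factors, the minimax $L_2$ rate is then $n^{-s/(2s+D\min(d,d^*))}$, where $d^*$ is the minimum of $k+1+2s/(kD)$ over positive integers $k$. For a real-valued series with Lipschitz $\theta$, the rate is thus $n^{-1/(2+d)}$ up to four lags and $n^{-1/6}$ for every larger $d$. When $s\le1$ the same rates hold for conditional medians, and the ceiling holds uniformly in $d$ and $m$. We also find the minimax exponent for a Hölder predictive density; it tends to that of the mean as the horizon grows. The estimators rely on exhaustive search.

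## 1. Statement of results

Let $Z_t$, $t\in\mathbb Z$, be a stationary Markov chain on a standard Borel space, with stationary law $\pi$ and transition kernel $q(z,z')\pi(dz')$. We observe $X_t=\chi(Z_t)\in[0,1]^D$ for $1\le t\le n$. The state space, $\pi$, $q$ and the measurable map $\chi$ are all unknown.

Given a number of lags $d\ge1$ and a horizon $m\ge1$, set $\mathbf X=(X_1,\dots,X_d)$ and let $Y$ be the first coordinate of $X_{d+m}$. The function $\theta$ to be estimated is one of the following:

- the conditional mean $E(Y\mid\mathbf X=\mathbf x)$;
- the conditional median $\operatorname{med}(Y\mid\mathbf X=\mathbf x)$;
- the predictive density $\theta(\mathbf x,y)$ of $X_{d+m}$ at $y$ given $\mathbf X=\mathbf x$.

**Example 1** (Part of a vector autoregression). Let $Z_t=(X_t,W_t)$, where $W_t$ is unobserved and has any dimension. Suppose the transition density, relative to the product of Lebesgue measure and some probability measure for $W_t$, is bounded above and away from zero. Suppose also that it is Lipschitz in the observed coordinates, uniformly in the others. Then Conditions 1–3 below hold with $s=1$ for each $d$ and $m$.

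**Example 2** (State-space model). Let $X_t=g(W_t,\eta_t)$, where $W_t$ is a Markov chain and the $\eta_t$ are iid and independent of it. Take $Z_t=(W_t,\eta_t)$. Then $q$ is the transition density of $W_t$, whatever $g$ may be.

In these examples the observed series is usually not Markov of any order, and $\theta$ depends on all $d$ lags. We show that the optimal rate nevertheless stops deteriorating after a fixed number of lags. Fix $s>0$, $M_0>0$ and $M>1$, and set $\nu=\lceil s\rceil-1$.

**Condition 1.** The function $\theta$ is $\nu$ times continuously differentiable. Its derivatives of order $\nu$ are Hölder continuous in the Euclidean norm, with exponent $s-\nu$ and constant $M_0$.

**Condition 2.** (i) The vector $(X_1,\dots,X_{d+m})$ has a density with values in $[M^{-1},M]$.

(ii) The variable $X_0$ has a density with values in $[M^{-1},M]$.

Let $\beta(k)$ be the total variation distance between the law of $(Z_0,Z_k)$ and $\pi\otimes\pi$.

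**Condition 3.** (i) If $Z,Z'$ are independent with law $\pi$, then $E[q(Z,Z')^2\mid\chi(Z),\chi(Z')]\le M^2$. Also, $\beta(k)\le M(1-M^{-1})^k$ for $k\ge1$.

(ii) $M^{-1}\le q\le M$.

Condition 3(ii), a standard assumption in nonlinear filtering, implies 3(i). Conditions 2(ii) and 3(ii) together imply 2(i) with $M^{2(d+m)}$ in place of $M$.

Write $\|\cdot\|$ for the $L_2$ norm under the law of $\mathbf X$. For the predictive density, integrate also over $y\in[0,1]^D$. Set

$$R_n=\inf_{\hat\theta}\sup E\|\hat\theta-\theta\|^2 .$$

The supremum is over all processes, on all state spaces, that satisfy Conditions 1, 2(i) and 3(i). Theorems 1 and 3 hold equally if it is taken under Conditions 1, 2(ii) and 3(ii). Put

$$\tau=\frac{2s}{D},\qquad d^*=\min_{k=1,2,\dots}\Big(k+1+\frac\tau k\Big).$$

**Theorem 1.** *Let $\theta$ be the conditional mean, or let $s\le1$ and let $\theta$ be the conditional median. Set $r=s/(2s+D\min(d,d^*))$. There are positive constants $c$ and $C$, depending only on $d,m,D,s,M_0,M$, such that for all large $n$*

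$$c\,n^{-2r}(\log n)^{-1}\le R_n\le C\,n^{-2r}(\log n)^C. \tag{1.1}$$

For a real-valued series, $d^*$ equals 4, 5 and 6 when $s$ equals 1, 2 and 3. If $s\le1$, then $d^*=2+\tau$ for every $D$. In that case the constants too can be freed from the number of lags.

**Theorem 2.** *Let $s\le1$, let $\theta$ be the conditional mean or median, and set $r=s/(4s+2D)$. There is a constant $C$, depending only on $D,s,M_0,M$, with the following property. For all $d\ge1$, $m\ge1$ and $n\ge2$, some estimator satisfies*

$$E\|\hat\theta-\theta\|^2\le C\,n^{-2r}(\log n)^C$$

*for every process obeying Conditions 1, 2(ii) and 3(ii).*

For the predictive density the horizon enters the exponent. Set $\Delta_{1,1}=2$, and $\Delta_{1,m}=1+\min\{1,\tau/(m-1)\}$ for $m\ge2$. For $d\ge2$, let $\Delta_{d,m}$ be the maximum of $2+\xi_t+\xi_{t+1}$ over $1\le t<d$ and nonnegative $\xi_1,\dots,\xi_d$ such that

$$\xi_1=0,\qquad \xi_d\le1,\qquad|\xi_{u+1}-\xi_u|\le1,\qquad \xi_1+\dots+\xi_{d-1}+m\xi_d\le\tau. \tag{1.2}$$

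**Theorem 3.** *For the predictive density, (1.1) holds with $r=s/(2s+D\Delta_{d,m})$. The number $\Delta_{d,m}$ is nonincreasing in $m$ and tends to $\min(d,d^*)$.*

For $s=D=1$ the rate is $n^{-1/(2+\Delta)}$ up to logarithms, with $\Delta$ as follows.

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| mean, median | 1 | 2 | 3 | 4 |
| density | $1+\min\{1,\frac2{m-1}\}$ | $2+\min\{1,\frac2m\}$ | $3+\frac1m$ | 4 |

Section 2 proves the upper bounds in Theorems 1 and 3, Section 3 proves Theorem 2, and Section 4 proves the lower bounds.

Truong and Stone (1992) obtained the rate $n^{-1/(2+d)}$ for local averages and local medians with a strongly mixing $d$-dimensional covariate. Forecasting from $d$ lags was their first example. They inferred optimality from the independent case treated by Stone (1982). That inference leaves open what is possible when the covariate consists of lags of one dynamical system. Our Condition 3(ii) is their two-sided bound on conditional densities, moved from the covariate to the hidden state. The usual escapes from the curse of dimensionality restrict the form of $\theta$, as in Stone (1985), or assume conditional independence among observed variables, as in Vandermeulen, Tai and Aragam (2024). Neither is assumed here.

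For hidden Markov models with finitely many states, rates were given by Hsu, Kakade and Zhang (2012), De Castro, Gassiat and Lacour (2016) and Han, Jiang and Wu (2024). Their bounds grow with the number of states. Gassiat, Le Corff and Lehéricy (2020) proved identifiability and consistency for translation models with a general state space. Sharan, Kakade, Liang and Valiant (2018) showed that a short window suffices for prediction, but learning an unrestricted function of the window has a cost exponential in its length. We know of no earlier determination of the minimax exponent when the state space is unrestricted.

In multistep forecasting, Chen, Yang and Hafner (2004) reduced the asymptotic mean squared error of direct smoothing at an unchanged rate. Löffler and Picard (2021) halved the effective dimension of a transition density by assuming exponential decay of its singular values. The case $d=1$ of Theorem 3 shows how much of this gain the horizon provides by itself.

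Two known devices enter the proofs. Lemma 5 is a multiscale variant of the sequential singular value decomposition of Oseledets (2011). Lemma 6 combines Maurey's sampling argument [Pisier (1981)] with the two-path variance calculation for particle systems [Cérou, Del Moral and Guyader (2011)]. Sparsely connected particle systems were studied by Whiteley, Lee and Heine (2016).

**Remark 1.** Geometric mixing cannot replace Condition 3. A general autoregression of order $d$ is a function of a Markov chain, its lag vector, and is subject to Stone's rate in dimension $dD$. For $d\ge2$ that chain has no transition density.

**Remark 2.** The estimators use $s$ and $M$ and search a net of exponential size, so nothing is claimed about computation. The exact logarithmic factors remain open. So do the extensions to $s>1$ of Theorem 2 and of the result for medians.

## 2. Estimation with a fixed number of lags

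In this section we work under Conditions 2(i) and 3(i), which covers the other class after $M$ is enlarged. We write $a\preceq b$ if $a\le Cb(\log n)^C$.

Set $L=d+m$. Let $e_t=1$ for $t\le d$ and $e_t=0$ for $d<t<L$. Let $e_L=1$ for the density and $e_L=0$ for the mean and median. Define $\Delta$ as the maximum of $e_t+\xi_t+\xi_{t+1}+e_{t+1}$ over $1\le t<L$ and nonnegative $\xi_1,\dots,\xi_L$ such that

$$\xi_1=\xi_L=0,\qquad \xi_{u+1}\le\xi_u+e_u,\qquad \xi_u\le\xi_{u+1}+e_{u+1},\qquad\sum_u\xi_u\le\tau. \tag{2.1}$$

**Lemma 1.** *For the mean and median, $\Delta=\min(d,d^*)$. For the density, $\Delta=\Delta_{d,m}$, and the last assertion of Theorem 3 holds.*

**Proof.** For the mean and median, (2.1) forces $\xi_u=0$ for $u\ge d$. This settles $d=1$. For $d\ge2$ it leaves the program (1.2) with $\xi_d=0$. There $y=\xi_t+\xi_{t+1}\le(t-1)+(d-t-1)=d-2$. Extending $\xi$ by zeros, we also have, for every $k\ge1$,

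$$\tau\ge\sum_{j=0}^{k-1}(\xi_{t-j}+\xi_{t+1+j})\ge ky-k(k-1).$$

Hence $2+y\le\min(d,d^*)$.

Conversely, write $y=\min(d,d^*)-2$ as $2(k-1)+w$, with $k\ge1$ an integer and $0\le w<2$. Take $\xi_t=k-1+\min(w,1)$ and $\xi_{t+1}=k-1+(w-1)_+$. Let the sequence fall by one per step on each side, stopping at zero. Its sum is $ky-k(k-1)\le\tau$. It has $\lceil y\rceil\le d-2$ positive terms, so $t$ can be chosen to make $\xi_1=\xi_d=0$.

For the density with $m\ge2$, the numbers $\xi_{d+1},\dots,\xi_{L-1}$ have a common value $g\in[\xi_d,1]$. If $d=1$, we maximize $1+g$ subject to $(m-1)g\le\tau$. If $d\ge2$, an index $t\ge d$ gives at most $2+\xi_d$, which is no more than $t=d-1$ gives. We may then take $g=\xi_d$, and (1.2) results. The case $m=1$ is the same without $g$.

Monotonicity in $m$ is clear, as is the limit for $d=1$. If $\xi$ satisfies (1.2), then $(\xi_u-\xi_d)_+$ is feasible for the mean. Thus $0\le\Delta_{d,m}-\min(d,d^*)\le2\tau/m$ for $d\ge2$. □

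We reduce the problem to finite alphabets. Let $U_t$ be iid uniform variables generated by the statistician. Adjoining $U_t$ to $Z_t$ does not change $q$, and the randomization can be removed at the end by averaging, since the loss is convex.

A *coding* is a list of known maps $\alpha_t$ with values in $\{1,\dots,K_t\}$, $1\le t\le L$. It produces a word with letters $A_t=\alpha_t(X_t,U_t)$. Let $p$ be the law of this word, and let $\mathcal P$ be the set of such laws as the process ranges over those satisfying Conditions 2 and 3. Discard letters of probability zero. Put $\mu_t(a)=P(A_t=a)$, and let $\pi_{t,a}$ be the law of $Z_t$ given $A_t=a$. For $\mathbf a=(a_1,\dots,a_L)$,

$$p(\mathbf a)=\rho(\mathbf a)\prod_t\mu_t(a_t),\qquad \rho(\mathbf a)=\int\prod_{t<L}q(z_t,z_{t+1})\prod_t\pi_{t,a_t}(dz_t). \tag{2.2}$$

For nonnegative functions of words, set $H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. A *$\delta$-net* is a finite set of such functions that comes within $H$-distance $\delta$ of every member of $\mathcal P$.

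**Lemma 2.** *If $\mathcal N$ is a $\delta$-net, there is an estimator $\hat p$ such that*

$$EH^2(\hat p,p)\le C\{\delta^2+n^{-1}(L+\log n)\log(2\#\mathcal N)\},$$

*where $C$ depends only on $M$.*

**Proof.** At the cost of doubling $\delta$, assume $\mathcal N\subset\mathcal P$. From $N$ independent words with law $p$ one can select $\hat p\in\mathcal N$ with

$$EH^2(\hat p,p)\le C\Big\{\min_{p'\in\mathcal N}H^2(p,p')+N^{-1}\log(2\#\mathcal N)\Big\},$$

where $C$ is absolute. This is the Le Cam–Birgé bound; see Birgé (2006). Apply the rule to windows of length $L$ separated by gaps of length $g=\lceil C\log n\rceil$. Their joint law is within total variation distance $n\beta(g)\le1/n$ of the product law. Since $H^2\le2$, the result follows; it is trivial if no window fits. □

**Lemma 3.** *Let $B$ be a function of the word. Let $T_1,\dots,T_k$ be disjoint sets of words with $p(T_i\mid B)\le b$, and put $\tilde p(T_i\mid B)=\min\{b,\hat p(T_i\mid B)\}$. Then*

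$$\sum_Bp(B)\sum_i\{\tilde p(T_i\mid B)-p(T_i\mid B)\}^2\le16\,b\,H^2(\hat p,p).$$

**Proof.** Choose the law $\hat p(\cdot\mid B)$ arbitrarily when $\hat p(B)=0$. Merging outcomes does not increase $H$. Hence $p(B)\hat p(\cdot\mid B)$ is within $H(\hat p,p)$ of $\hat p$, and the triangle inequality gives

$$\sum_Bp(B)H^2\big(\hat p(\cdot\mid B),p(\cdot\mid B)\big)\le4H^2(\hat p,p).$$

Now merge the words in each $T_i$, truncate at $b$, and use $(u-v)^2\le4b(\sqrt u-\sqrt v)^2$ on $[0,b]$. □

Divide $[0,1]^D$ into $K=h^{-D}$ cubes of side $h$. A *cell* is a product of $d$ cubes, and from now on $B$ is the cell containing $\mathbf X$. Under either pair of Conditions 2 and 3,

$$\text{the density of }X_{d+m}\text{ given }\mathbf X\text{ has values in }[M^{-2},M^2]. \tag{2.3}$$

**Lemma 4.** *Consider the codings in which $A_t$ is the cube containing $X_t$ for $t\le d$, $A_t$ is constant for $d<t<L$, and $A_L=1\{Y\in J\}$ for an interval $J$. Suppose each admits an estimator with $EH^2(\hat p,p)\le\delta^2$. If the conditional mean or median $\theta$ has essential oscillation at most $\eta$ on each cell, then some estimator satisfies*

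$$E\|\hat\theta-\theta\|^2\le C(\eta^2+\delta^2\log^2n+n^{-2}),$$

*where $C$ depends only on the constant in (2.3).*

**Proof.** Let $j_0=\lceil\log_2n\rceil$. For each dyadic interval $J$ of length $2^{-j}$, $1\le j\le j_0$, estimate $P(Y\in J\mid B)$ by Lemma 3 with $b=M^22^{-j}$. The mean squared errors add up to at most $16M^2j_0\delta^2$.

If $y<1$ is a multiple of $2^{-j_0}$, then $[0,y)$ is a disjoint union of at most $j_0$ of these intervals. Adding the estimates gives an estimate $\hat F(y\mid B)$ of the conditional distribution function on this grid. By the Cauchy–Schwarz inequality, its largest error $\zeta_B$ satisfies

$$E\sum_Bp(B)\zeta_B^2\le16M^2j_0^2\delta^2.$$

The average of $1-\hat F$ over the grid is within $\zeta_B+1/n$ of $E(Y\mid B)$. By (2.3), a grid point minimizing $|\hat F-\frac12|$ is within $M^2(2\zeta_B+M^2/n)$ of $\operatorname{med}(Y\mid B)$. Finally, the mean or median given $B$ lies between the essential infimum and supremum of $\theta$ on $B$. □

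The next lemma is the main step. It shows that carrying $I$ dimensions of hidden information through a time point costs a factor $I$ in squared amplitude. Choose

$$h^{-1}=\lceil n^{1/(2s+D\Delta)}\rceil,\qquad\varepsilon=h^s,$$

so that $\varepsilon^{-2}=K^\tau$ and $K^\Delta/n\le C\varepsilon^2$.

**Lemma 5.** *If $K_t\le CK^{e_t}$ for all $t$, then $\mathcal P$ has a $\delta$-net $\mathcal N$ with $\delta\preceq\varepsilon$ and $\log\#\mathcal N\preceq K^\Delta$.*

**Proof.** Let $E_\mu$ denote expectation over independent letters with laws $\mu_t$. Define $Q_{t,a,b}:L_2(\pi_{t,a})\to L_2(\pi_{t+1,b})$ by

$$(Q_{t,a,b}v)(z')=\int v(z)q(z,z')\,\pi_{t,a}(dz).$$

By Condition 3(i), its Hilbert–Schmidt norm is at most $M$. By (2.2),

$$\rho(\mathbf a)=\langle Q_{L-1,a_{L-1},a_L}\cdots Q_{1,a_1,a_2}1,\,1\rangle .$$

*Decomposition.* We split this product according to sequences $I_1=1,I_2,\dots$ of powers of two. To each initial segment $(I_1,\dots,I_t)$ we attach subspaces $V_{t,a}\subset L_2(\pi_{t,a})$ of dimension at most $I_t$ and vectors $v_t(a_1,\dots,a_t)\in V_{t,a_t}$. The operators $S_{t,a}=E_\mu[v_t\otimes v_t\mid a_t=a]$ will satisfy

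$$\|S_{t,a}\|_{\rm op}\le\frac{M^{2(t-1)}}{I_1\cdots I_t}. \tag{2.4}$$

Start with $v_1=1$ and $V_{1,a}=\operatorname{span}\{1\}$. Given step $t$ and a letter $b$, the vector $Q_{t,a_t,b}v_t$ has second moment operator

$$S'_b=\sum_a\mu_t(a)\,Q_{t,a,b}S_{t,a}Q_{t,a,b}^*.$$

Its rank is at most $K_tI_t$, and its trace is at most $M^{2t}/(I_1\cdots I_t)$. List its nonzero eigenvalues in decreasing order. For each power of two $I_{t+1}\le K_tI_t$, let $V_{t+1,b}$ be spanned by the eigenvectors in positions $I_{t+1},\dots,2I_{t+1}-1$. Let $v_{t+1}$ be the projection of $Q_{t,a_t,b}v_t$ on this space. The $I$th eigenvalue is at most the trace divided by $I$, so (2.4) holds at $t+1$. Since $Q_{t,a_t,b}v_t$ lies in the range of $S'_b$, it is the sum of these projections.

Stop at $t=L-1$, and put $I_L=1$ and $\rho_I=\langle Q_{L-1,a_{L-1},a_L}v_{L-1},1\rangle$. Then

$$\rho=\sum_I\rho_I,\qquad E_\mu\rho_I^2\le\frac{M^{2L}}{I_1\cdots I_L},$$

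and there are at most $(C\log n)^L$ terms. Let $\tilde\rho$ be the sum of the terms with $I_1\cdots I_L\le K^\tau$, and set $\tilde p=\tilde\rho\prod\mu_t$. Condition 2(i) gives $\rho\ge M^{-L-1}$. Therefore

$$H^2(p,\tilde p_+)\le E_\mu\frac{(\rho-\tilde\rho)^2}{\rho}\preceq\varepsilon^2. \tag{2.5}$$

*Counting parameters.* Use orthonormal bases of the spaces $V_{t,a}$, padding with zeros. Each retained term becomes

$$G_1(a_1,a_2)G_2(a_2,a_3)\cdots G_{L-1}(a_{L-1},a_L), \tag{2.6}$$

where $G_t(a,b)$ is an $I_t\times I_{t+1}$ matrix of operator norm at most $M$, and $I_{t+1}\le K_tI_t$.

We now compress from the right. Put $I'_L=I'_1=1$, and for $t=L-1,\dots,2$ in turn put $I'_t=\min(I_t,K_{t+1}I'_{t+1})$. For fixed $a$, the columns of the current matrices $G_t(a,\cdot)$ span a space of dimension at most $I'_t$. Let $O_a$ have $I'_t$ orthonormal columns whose span contains it. Replace $G_t(a,\cdot)$ by $O_a^{\mathsf T}G_t(a,\cdot)$ and $G_{t-1}(\cdot,a)$ by $G_{t-1}(\cdot,a)O_a$. This preserves (2.6) and the norm bounds. The new dimensions satisfy

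$$I'_t\le K_{t+1}I'_{t+1},\qquad I'_{t+1}\le K_tI'_t,\qquad\prod_tI'_t\le K^\tau.$$

The middle inequality holds because both $K_tI_t$ and $K_tK_{t+1}I'_{t+1}$ are at least $I'_{t+1}$.

Thus $\xi_t=\log I'_t/\log K$ satisfies (2.1) with each $e_u$ increased by $O(1/\log K)$. The value of a feasible, bounded linear program is Lipschitz in its right sides. It follows that $K_tI'_tI'_{t+1}K_{t+1}\le CK^\Delta$ for all $t$, so (2.6) has $O(K^\Delta)$ entries in total.

Absorb the factors $\mu_t(a_t)\le1$ into the matrices, and round all entries to multiples of $n^{-C'}$. The number of words and the number of monomials in (2.6) are polynomial in $n$. For large $C'$ the rounding therefore changes $\tilde p_+$ by at most $1/n$ in $\ell_1$, and hence in $H^2$. The logarithm of the number of possible results is $\preceq K^\Delta$. With (2.5), this proves the lemma. □

**Proof of the upper bounds in Theorems 1 and 3.** By Lemmas 2 and 5, every coding with $K_t\le CK^{e_t}$ admits an estimator with

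$$EH^2(\hat p,p)\preceq\varepsilon^2. \tag{2.7}$$

By Lemma 1, $\varepsilon\le n^{-r}$. For the median, the result now follows from Lemma 4 with $\eta=C\varepsilon$.

For the mean, rescale each cube to $[0,1]^D$. For $t\le d$, let $A_t$ record the cube containing $X_t$ and, for each coordinate, $2\nu$ conditionally independent bits whose mean is the rescaled coordinate. Let $A_L$ be a bit with conditional mean $Y$, and let the other letters be constant. Let $\psi$ be the vector of monomials of degree at most $\nu$ in the rescaled coordinates of $\mathbf X$. Every entry of

$$\Gamma_B=E(\psi\psi^{\mathsf T}\mid B),\qquad\gamma_B=E(\psi Y\mid B)$$

is the conditional probability, given $B$, that certain bits all equal one. By (2.7) and Lemma 3 with $b=1$, these entries can be estimated with mean squared error $\preceq\varepsilon^2$ on average over $B$. We take $\hat\Gamma_B$ symmetric.

The polynomial $\psi^{\mathsf T}\Gamma_B^{-1}\gamma_B$ is the least squares approximation to $\theta$ on $B$. By Taylor's theorem its root mean squared error there is at most $C\varepsilon$. By Condition 2(i), the eigenvalues of $\Gamma_B$ exceed a constant $c_0>0$. Set $\hat\theta=\psi^{\mathsf T}\hat\Gamma_B^{-1}\hat\gamma_B$ on $B$ if those of $\hat\Gamma_B$ exceed $c_0/2$, and $\hat\theta=0$ otherwise. In both cases $\hat\theta$ differs from the least squares polynomial by at most $C(|\hat\Gamma_B-\Gamma_B|+|\hat\gamma_B-\gamma_B|)$. This proves the bound for the mean.

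For the density, code $X_L$ by its cube and bits as well. For each cell $B$ and cube $B'$, approximate $\theta$ by polynomials in $(\mathbf x,y)$, under the product of $P(d\mathbf x\mid B)$ and the uniform law on $B'$. The Gram matrix does not depend on $B'$ and is estimated as before. With $\psi$ now listing monomials in both variables, the right side of the normal equations is

$$\gamma_{B,B'}=K\,E[\psi(\mathbf X,X_L)1\{X_L\in B'\}\mid B].$$

Each entry has the form $Kp(T_{B'}\mid B)$, where the sets $T_{B'}$ are disjoint as $B'$ varies. By (2.3), Lemma 3 applies with $b=M^2/K$ and gives

$$E\sum_Bp(B)\,K^{-1}\sum_{B'}|\hat\gamma_{B,B'}-\gamma_{B,B'}|^2\preceq\varepsilon^2.$$

The vectors $\gamma_{B,B'}$ are bounded, so the proof ends as for the mean. □

## 3. Estimation with arbitrarily many lags

Here Conditions 2(ii) and 3(ii) hold, and constants do not depend on $d$ or $m$. Lemma 5 loses a factor that is at least exponential in $L$. We avoid this loss by approximating the hidden chain by a sparse random graph.

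**Lemma 6.** *Suppose $K_t\le K$ for all $t$, and let $0<\varepsilon<1$ and $K\ge2$. Then $\mathcal P$ has a $3\varepsilon$-net $\mathcal N$ with*

$$\log\#\mathcal N\le CL^2K^2\varepsilon^{-2}\log(LK/\varepsilon),$$

*where $C$ depends only on $M$.*

**Proof.** Fix $p\in\mathcal P$, and set $N=\lceil4M^4L/\varepsilon^2\rceil$ and $\kappa=\lceil4M^4\rceil$. The graph has vertices $(t,a,i)$ with $t\le L$, $a\le K_t$ and $i\le N$. Attach to each vertex a state $z_{t,a,i}$ drawn from $\pi_{t,a}$. For each vertex with $t<L$ and each letter $b$, draw $\kappa$ edges to vertices $(t+1,b,j)$, with $j$ uniform. All these draws are independent. The weight of an edge is the value of $q$ at the states of its endpoints.

Given a word $\mathbf a$, form a random path as follows. Start at $(1,a_1,i_1)$ with $i_1$ uniform. At time $t$, follow one of the $\kappa$ edges for the letter $a_{t+1}$, chosen uniformly. Let $\tilde\rho(\mathbf a)$ be the expected product of the weights along the path, given the graph and states. By (2.2), $E\tilde\rho(\mathbf a)=\rho(\mathbf a)$.

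For the second moment, run two conditionally independent paths, and let $S$ be the set of times at which they share a vertex. The paths are independent of the states. Replacing the states of the second path at times in $S$ by independent copies alters at most $2|S|$ weights, each by a factor of at most $M^2$. Hence

$$E\tilde\rho(\mathbf a)^2\le\rho(\mathbf a)^2\,EM^{4|S|}.$$

Given their past, the paths meet at the next step with probability $1/N$ if they are apart, and with probability at most $1/\kappa+1/N\le1/(2M^4)$ if they are together. Let $u_t$ and $v_t$ be the expectations of $M^{4|S\cap[1,t]|}$ over the events $\{t\notin S\}$ and $\{t\in S\}$, with $u_0=1$ and $v_0=0$. Then

$$u_{t+1}\le u_t+v_t,\qquad v_{t+1}\le M^4u_t/N+v_t/2.$$

So $u_t+2v_t$ grows by a factor of at most $1+2M^4/N$ per step, and $EM^{4|S|}\le e^{\varepsilon^2/2}\le1+\varepsilon^2$. Consequently some realization satisfies

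$$H^2\Big(p,\ \tilde\rho\prod\mu_t\Big)\le\sum_{\mathbf a}p(\mathbf a)\Big(\frac{\tilde\rho(\mathbf a)}{\rho(\mathbf a)}-1\Big)^2\le\varepsilon^2. \tag{3.1}$$

Round each $\mu_t(a)$ down to a multiple $\mu'_t(a)$ of $\varepsilon^2/(LK)$. The marginals of $p$ are the $\mu_t$, so

$$H^2\Big(p,\ \rho\prod\mu'_t\Big)\le\sum_{\mathbf a}p(\mathbf a)\sum_t\Big(1-\frac{\mu'_t(a_t)}{\mu_t(a_t)}\Big)\le\varepsilon^2.$$

By (3.1) and $\mu'_t\le\mu_t$, the function $\tilde\rho\prod\mu'_t$ is within $2\varepsilon$ of $p$, and its total mass is at most 4. Finally, round the edge weights down to integer powers of $e^{\varepsilon/L}$. This multiplies $\tilde\rho$ by a factor in $[e^{-\varepsilon},1]$ and moves the function by at most $\varepsilon$.

The result is determined by at most $LK$ rounded probabilities and by the endpoints and rounded weights of at most $LK^2N\kappa$ edges. The states themselves are not needed. Each item takes $O(\log(LK/\varepsilon))$ bits. □

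The next lemma is the familiar forgetting property of the filter; see Cappé, Moulines and Rydén (2005).

**Lemma 7.** *The law of $X_{\ell+m}$ given $X_1,\dots,X_\ell$ changes by at most $(1-M^{-2})^\ell$ in total variation, almost surely, when earlier observations are added to the conditioning.*

**Proof.** Let $\pi_x$ be the law of $Z_0$ given $X_0=x$. Given $Z_0$ and $X_t=x_t$ for $1\le t\le\ell$, the states $Z_1,\dots,Z_\ell$ form a Markov chain. Its $t$th kernel is proportional to $q(z,z')g_t(z')\pi_{x_t}(dz')$, where $g_t>0$ does not depend on $z$ or $Z_0$. Each kernel thus dominates $M^{-2}$ times a fixed probability measure, and contracts total variation by the factor $1-M^{-2}$.

Hence the conditional law of $X_{\ell+m}$ varies by at most $(1-M^{-2})^\ell$ with $Z_0$. Both laws in the statement are mixtures of these laws over $Z_0$. □

**Proof of Theorem 2.** Take $\ell=\lceil M^2\log n\rceil$, $d'=\min(d,\ell)$ and $m'=\min(m,\ell)$. Let $\theta'$ be the conditional mean or median at horizon $m'$ given the last $d'$ lags, which we denote by $\mathbf x'$.

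The conditional laws defining $\theta$ and $\theta'$ are within $2/n$ in total variation. For $m\le\ell$ this follows from Lemma 7. For $m>\ell$, both are within $(1-M^{-1})^\ell$ of the law of $X_0$. By (2.3), $|\theta(\mathbf x)-\theta'(\mathbf x')|\le C/n$ almost everywhere.

The law of $\mathbf X$ is equivalent to Lebesgue measure. By Fubini's theorem, we can fix the first $d-d'$ lags so that this inequality holds for almost every $\mathbf x'$. Condition 1 then shows that the essential oscillation of $\theta'$ on a cell is at most

$$\eta=M_0(h\sqrt{D\ell})^s+2C/n.$$

Choose $h^{-1}=\lceil n^{1/(4s+2D)}\rceil$, $K=h^{-D}$ and $\varepsilon=h^s$. Lemmas 2 and 6, with $L=d'+m'\le2\ell$, give

$$EH^2(\hat p,p)\preceq\varepsilon^2+\frac{K^2}{n\varepsilon^2}\preceq n^{-2r}$$

for each coding in Lemma 4. That lemma, applied to $\theta'$, completes the proof. □

## 4. Lower bounds

We construct processes that satisfy Conditions 1, 2(i) and 3(ii), and hence belong to both classes. Let $L$, $e_u$ and $\Delta$ be as in Section 2, and let $(t,\xi)$ attain the maximum in (2.1). Let $h^{-1}$ be the least power of two not below $n^{1/(2s+D\Delta)}$, and set

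$$K=h^{-D},\qquad\varepsilon=h^s,\qquad K_u=K^{e_u}.$$

Then $n\varepsilon^2\le K^\Delta$ and $\varepsilon\ge2^{-s}n^{-r}$.

Let $I_t$ and $I_{t+1}$ be the largest powers of two not above $K^{\xi_t}$ and $K^{\xi_{t+1}}$. Working outwards, put

$$I_u=\max(1,I_{u+1}/K_u)\quad(u<t),\qquad I_u=\max(1,I_{u-1}/K_u)\quad(u>t+1).$$

By (2.1), $I_u\le K^{\xi_u}$ for all $u$. Hence $I_1=I_L=1$, and

$$\Pi:=\prod_uI_u\le\varepsilon^{-2},\qquad N:=K_tI_tI_{t+1}K_{t+1}\ge K^\Delta/4.$$

Set $\Lambda=\{2\log(4K^L)\}^{1/2}$.

**Lemma 8.** *There are at least $\frac12e^{N/8}$ functions*

$$\Phi(\mathbf a)=\Pi^{-1/2}G_1(a_1,a_2)\cdots G_{L-1}(a_{L-1},a_L),\qquad 1\le a_u\le K_u, \tag{4.1}$$

*with each $G_u(a,b)$ an $I_u\times I_{u+1}$ matrix of signs, such that $|\Phi|\le\Lambda$ and the average of $(\Phi-\Phi')^2$ over all words is at least 1 for any two of them.*

**Proof.** For $u<t$, the ratio $I_{u+1}/I_u$ divides $K_u$. Split a Hadamard matrix of order $I_{u+1}$ into groups of $I_u$ rows. Assign a group to each letter $a$, using all groups equally often, and call it $G_u(a,b)=G_u(a)$. Then

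$$G_u(a)G_u(a)^{\mathsf T}=I_{u+1}\,\mathrm{Id},\qquad \operatorname{ave}_aG_u(a)^{\mathsf T}G_u(a)=I_u\,\mathrm{Id}.$$

By induction, the row vector $v=G_1(a_1)\cdots G_{t-1}(a_{t-1})$ satisfies

$$|v|^2=I_1\cdots I_t,\qquad\operatorname{ave}v^{\mathsf T}v=I_1\cdots I_{t-1}\,\mathrm{Id}.$$

For $u>t$ use the transposed construction, with $G_u(a,b)$ depending on $b$ only. The column vector $w=G_{t+1}(a_{t+2})\cdots G_{L-1}(a_L)$ satisfies

$$|w|^2=I_{t+1}\cdots I_L,\qquad\operatorname{ave}ww^{\mathsf T}=I_{t+2}\cdots I_L\,\mathrm{Id}.$$

Empty products equal 1.

The matrices $G_t(a,b)$ contain $N$ free signs. The vectors $v$ and $w$ and the pair $(a_t,a_{t+1})$ depend on disjoint sets of letters. So if two choices of signs differ in $j$ places, then $\operatorname{ave}(\Phi-\Phi')^2=4j/N$.

For uniformly random signs, $\Phi(\mathbf a)$ is a Rademacher sum with variance $|v|^2|w|^2/\Pi=1$. By Hoeffding's inequality and a union bound over words, at least half of all choices satisfy $|\Phi|\le\Lambda$. A Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ points. A greedy selection gives the result. □

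Let $a_u(x)$ be the cube containing $x$ if $e_u=1$, and let $a_u(x)=1$ otherwise. Fix a nonzero smooth function, bounded by 1, with integral zero and compact support in $(0,1)^D$. When $e_u=1$, let $b_u$ consist of a copy of it, shrunk to side $h$, in each cube. For $d<u<L$, let $b_u=1$. For the mean and median, let $b_L(x)=2x^{(1)}-1$, where $x^{(1)}$ is the first coordinate. Given $\Phi$ from Lemma 8 and a small constant $c_1>0$, set

$$F(x_1,\dots,x_L)=\frac{c_1\varepsilon}{\Lambda}\,\Phi\big(a_1(x_1),\dots,a_L(x_L)\big)\prod_ub_u(x_u).$$

Thus $|F|\le c_1\varepsilon$.

**Lemma 9.** *If $c_1$ is small enough, there is a process satisfying Conditions 2(i) and 3(ii) for which $(X_1,\dots,X_L)$ has density $1+F$. The Kullback–Leibler divergence of the law of $(X_1,\dots,X_n)$ from the uniform law is at most $4c_1^2n\varepsilon^2$.*

**Proof.** A state is $z=(x,(\sigma_u,i_u)_{1<u<L})$, where $x\in[0,1]^D$, $\sigma_u=\pm1$ and $1\le i_u\le I_u$. Let $\pi$ be uniform and $\chi(z)=x$. By convention, $\sigma_1=\sigma_L=i_1=i_L=1$. For $1\le u<L$, define

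$$q_u(z,z')=\sigma_u\,\sigma'_{u+1}\,b_u(x)\,\big[G_u(a_u(x),a_{u+1}(x'))\big]_{i_u,\,i'_{u+1}},$$

with the extra factor $b_L(x')$ when $u=L-1$. Put

$$q=1+\lambda\sum_{u<L}q_u,\qquad\lambda^{L-1}=c_1\varepsilon\,\Pi^{1/2}/\Lambda\le c_1.$$

Each $q_u$ integrates to zero in either argument. This is due either to a free sign or to the fact that $b_1$ and $b_L$ integrate to zero on the level sets of $a_1$ and $a_L$. Also $|q-1|\le L\lambda$. For small $c_1$, therefore, $q$ is a transition density with stationary law $\pi$, and Condition 3(ii) holds.

Let $p_k$ be the density of $(X_1,\dots,X_k)$. Expand $\prod_{j<k}q(z_j,z_{j+1})$, giving a step the label $u$ if it contributes $\lambda q_u$ and the label 0 if it contributes 1. Now integrate out the signs. A term survives only if each label $u$ with $1\le u\le L-2$ is followed by $u+1$, and each label $u\ge2$ is preceded by $u-1$. The nonzero labels thus form complete runs $1,2,\dots,L-1$.

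Distinct runs share no hidden variables. Averaging one run over its indices $i_u$ gives

$$\lambda^{L-1}\Pi^{-1}G_1\cdots G_{L-1}\prod_ub_u=F.$$

Separating the terms according to the last label, we find that $p_k=1$ for $k<L$, and

$$p_k=p_{k-1}+p_{k-L+1}\,F(x_{k-L+1},\dots,x_k),\qquad k\ge L.$$

In particular $p_L=1+F$, which gives Condition 2(i) for small $c_1$.

Suppose $(1-2c_1)^{L}\ge\frac12$ and $c_1<\frac12$. By induction, $p_{k-L+1}/p_{k-1}\le2$ and $|p_k/p_{k-1}-1|\le2c_1\varepsilon$. Each conditional density $p_k/p_{k-1}$ therefore has $\chi^2$ divergence at most $4c_1^2\varepsilon^2$ from the uniform density. The chain rule gives the last assertion. □

**Proof of the lower bounds in Theorems 1 and 3.** Under each process of Lemma 9, $\mathbf X$ is uniform. The function $F$ does not depend on $x_{d+1},\dots,x_{L-1}$, so the predictive density is $1+F$.

For the mean and median, write $F=g(\mathbf x)(2y-1)$, where $y=x_L^{(1)}$. The conditional mean is $\frac12+g/6$. The conditional median is the root $\varphi(g)$ near $\frac12$ of $y+g(y^2-y)=\frac12$. The function $\varphi$ is smooth with $\varphi'(0)=\frac14$, so it is bi-Lipschitz near zero.

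The function $g$, or $F$ in the case of the density, is a sum of smooth bumps of width $h$ with disjoint supports and heights at most $c_1h^s$. Hence Condition 1 holds for small $c_1$, with $s\le1$ in the case of the median. By Lemma 8, any two of the resulting functions $\theta$ are at distance at least $c\varepsilon/\Lambda$.

There are at least $\frac12e^{N/8}$ hypotheses, and $N\to\infty$. Each has divergence at most $4c_1^2n\varepsilon^2\le16c_1^2N$ from one fixed law. For small $c_1$ and large $n$, Fano's inequality shows that every rule for identifying the hypothesis has average error probability at least $\frac12$. Applying this to the hypothesis nearest to an arbitrary estimator, we obtain

$$R_n\ge c\,\varepsilon^2/\Lambda^2\ge c'\,n^{-2r}/\log n.\qquad\square$$
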